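# How Much Can Feedback and Rehearsal Add to One Bit of Memory?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An array of $n$ one-bit memories is shown $m$ random binary patterns, $p$ times over in the same order. Each bit is updated from its own state, its own component of the current pattern, and a $k$-bit message from a supervisor who sees the whole pattern and the whole array. For $p\le m\le n$, the maximin covariance between the final bits and their past inputs is shown to be $\min\{1/\sqrt m,\ 1/m+p\sqrt{k/(nm)}\}$, up to a factor $n^{o(1)}$. To the same precision, a neuron with binary weights trained in this way can store $\min\{n,\sqrt n+kp^2\}$ patterns at any fixed positive margin. Every rule of perceptron type therefore needs $n^{1/4-o(1)}$ passes to improve polynomially on the harmonic update rule, and $n^{1/2-o(1)}$ passes to approach linear capacity. Both exponents are attained. The upper bound describes the computation by parity questions on all time scales. The matching scheme uses Reed–Muller codes to make the value of rehearsal quadratic in the number of passes.**

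*Index Terms*—**Bernoulli sequence, binary weights, memory, feedback, covariance, capacity, parity decision tree, Reed–Muller code.**

## I. A Problem in Supervised Storage

A bit of memory that reads $m$ fair coin tosses, once and in order, can keep a covariance of order $1/m$ with all of them, and no more. This is the answer of Venkatesh and Franklin [1] to a question of Komlós. A binary weight in a neuron is such a bit. Applied to each of $n$ weights, the harmonic rule of [1] stores on the order of $\sqrt{n/\log n}$ random patterns [2], [3], whereas a majority vote taken off line stores on the order of $n/\log n$ [4].

Learning rules, however, have two resources that Komlós' bit lacks. They receive feedback, such as the news that the neuron has erred, and they see the patterns repeatedly. How much of each is needed to escape the $1/m$ law?

To make the question precise, let $u_1,\dots,u_m$ be independent and uniform on $\{-1,1\}^n$. At epoch $r=1,\dots,pm$ the pattern $u_t$ with $t\equiv r \pmod m$ is shown. The memory $w(r)\in\{-1,1\}^n$ evolves by

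$$
g_r=G_r\big(w(r-1),u_t\big)\in\{0,1\}^k,\qquad 
w_j(r)=f_{rj}\big(w_j(r-1),u_{tj},g_r\big). \tag{1}
$$

The functions $G_r$ and $f_{rj}$ are arbitrary. They and the initial state may depend on a common random seed that is independent of the patterns. We call this a *$(k,p)$-scheme* and write $w=w(pm)$. Unless stated otherwise, $k,p\ge1$. The quantities to be estimated are

$$
I=\max\ \min_{t,j}\mathbf E(w_ju_{tj}),\qquad 
K=\max\ \frac1{nm}\sum_{t,j}\mathbf E(w_ju_{tj}),
$$

with the maxima taken over all $(k,p)$-schemes. Clearly $I\le K$. The case $k=0$, $p=1$ is the problem of [1].

Our main results are that, for $p\le m\le n$,

$$
I,\ K=n^{\pm o(1)}\min\left\{\frac1{\sqrt m},\ \frac1m+p\sqrt{\frac{k}{nm}}\right\}, \tag{2}
$$

and that, for all $k$ and $p$, the number of patterns that can be stored at a fixed positive margin is

$$
n^{\pm o(1)}\min\left\{n,\ \sqrt n+kp^2\right\}. \tag{3}
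$$

Thus in a single pass even $\sqrt n$ bits of feedback per pattern leave the capacity at $n^{1/2+o(1)}$. Rules that feed back the neuron's error or potential, or the address of a weight, have $k=O(\log n)$. For them nothing changes in the exponent until about $n^{1/4}$ passes have been made, and nearly linear capacity takes about $\sqrt n$ passes. On the other hand, $p$ passes are worth $p^2$ times as much as one, although they carry only $p$ times as many messages.

The storage limits in [1], and those for model synapses in [5], [6], concern memories that are updated independently. Rules coupled through an error signal have been studied individually [7], [8], and fast learning has been observed when binary weights are given hidden states [9]. I know of no earlier bound of the form (3) for the whole class (1). Streaming bounds such as [10], [11] charge only for the amount of memory. They cannot yield (3), since with $k=n$ the same $n$ bits store $n^{1-o(1)}$ patterns in one pass.

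Section II proves (2). Section III proves (3), derives a quadratic lower bound on the number of examples needed to learn from nonsymmetric trials, and lists what remains open.

*Notation.* The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_\nu$ for the $L^\nu$ norm, and

$$
S=\sum_{t=1}^m u_t,\qquad g=(g_1,\dots,g_{pm}),\qquad b=kpm,\qquad L=\ln(3nm).
$$

Entropy $\mathcal H$ and relative entropy are measured in nats.

## II. Covariance Bounds

### A. Some Schemes

*Example—Harmonic Updates:* During the first pass each bit, independently, copies its input at epoch $t$ with probability $1/t$. It then keeps its value. The final $w_j$ is a uniformly chosen member of $u_{1j},\dots,u_{mj}$, so $I\ge1/m$, as in [1].

*Example—Error-Driven Updates:* The supervisor announces whether $\langle w(r-1),u_t\rangle$ falls below a threshold. If it does, each bit copies its input with a small probability. This is a stochastic perceptron rule of the kind studied in [8], with $k=1$. In Directed Drift [7], an error causes one mismatched weight to be flipped. The supervisor can name it with $k=\lceil\log_2(n+1)\rceil$.

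*Example—Counters:* For $1\le D\le n/2$, choose $D$ disjoint groups of $\gamma=\lfloor n/(2D)\rfloor$ bits each, and call the other bits *spare*. The *total* of a group is the sum of $u_{tj}$ over all $t$ and all $j$ in the group. A scheme *votes in $D$ groups* if every grouped bit ends as the sign of its group's total, with $\operatorname{sgn}0=1$, and every spare bit ends as $1$.

Suppose $m\le n$, $n$ is large, and $4D\ln n\le\min\{k,n/2\}$. Then one pass suffices to vote. The running totals are kept in spare bits. At each epoch the supervisor reads them, adds the contribution of the current pattern, and broadcasts the new values. At the last epoch it broadcasts their signs instead.

Repeating the last example in $p$ passes handles about $kp$ groups. Section II-E handles about $kp^2$. We first show that no scheme does substantially better.

### B. One Bit and Parity Questions

Fix a run of consecutive epochs and the messages sent in it. At each epoch, bit $j$ applies one of the sixteen Boolean functions of its state $z$ and its input $x$. These are of three types:

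1. the four functions $\pm1$ and $\pm x$;
2. the four functions $\pm z$ and $\pm zx$;
3. eight functions that are constant for one value of $x$, the *forcing* value, and equal $\pm z$ for the other.

The following *scan* finds the state at the end of the run in terms of the state at its start. Move backward through the run. At an epoch of type 3, ask for the input, and stop if it has the forcing value. Stop also at an epoch of type 1, or on reaching the start of the run. Finally, ask for the product of the inputs at the epochs passed with rule $\pm zx$, together with the input at the stopping epoch if its rule is $\pm x$. This is the familiar structure of width-two branching programs; see [12].

Every question asks for a *parity*, that is, a product of inputs. We always omit a question whose parity is a product of parities already asked, the empty product included, since its answer is implied. Two properties will be used:

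- The questions depend on the messages and on earlier answers, but not on the starting state.
- If a run is cut into shorter runs, every question in its scan is a product of questions in their scans.

For the second property, note that the long scan follows the short scans, last run first, until one of them stops at an epoch of type 1 or 3. Its final parity is the product of their final parities.

Now let $x$ be uniform on $\{-1,1\}^T$ for a finite set $T$. Suppose that a possibly randomized questioner adaptively asks $R$ parities of $x$, none implied by its predecessors. The number $R$ may be random. Each answer is a fair coin given the past, and at the end $x$ is uniform on a coset $A$ of codimension $R$. Each coordinate is either constant or balanced on $A$.

Fix $T'\subseteq T$, and let $V$ be the average of $\sum_{t\in T'}x_t$ over $A$. Equivalently, $V$ is the sum of the coordinates in $T'$ that are constant on $A$. The next statement is an exponential version of an inequality of Blais, Tan, and Wan [13]. Related moment bounds appear in [14].

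**Assertion 1:** For every real $\theta$,

$$
\mathbf E\exp\left(\theta V-\tfrac32\theta^2R\right)\le1 .
$$

*Proof:* Condition on the questioner's randomness, so that the possible cosets $A$ partition the cube. Put $\theta_t=\theta$ on $T'$ and $\theta_t=0$ elsewhere. Let $\mathbf P_\theta$ give $x$ the probability $\prod_t e^{\theta_tx_t}/(2\cosh\theta_t)$.

Fix $A$. By elimination over $\mathbb F_2$, there is a set $J$ of $R$ coordinates such that the other coordinates are free on $A$, and each $x_t$ with $t\in J$ is a signed product of free coordinates. Hence

$$
\mathbf P_\theta(A)=2^{-R}\,\mathbf E'\prod_{t\in J}\frac{e^{\theta_tx_t}}{\cosh\theta_t},
$$

where under $\mathbf E'$ the free coordinates are independent with means $\tanh\theta_t$.

The constant coordinates are exactly the members of $J$ whose product is empty. For the other members, $|\mathbf E'x_t|\le|\theta|$. Jensen's inequality and $\cosh\theta\le e^{\theta^2/2}$ give

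$$
\mathbf P_\theta(A)\ge2^{-R}\exp\left(\theta V-\theta^2R-\tfrac12\theta^2R\right).
$$

Sum over $A$. □

Let $a_i\in\{-1,1\}$ be the $i$th answer, and let $V^{(i)}$ be the value of $V$ after $i$ answers. This is a martingale with $V^{(0)}=0$. Its increments have the form $\sigma_ia_i$, where $\sigma_i$ is known before the $i$th answer is given.

**Assertion 2:** Suppose the questions come from at most $N$ scans, whose rules may be chosen adaptively. Then for every $\nu\ge2$,

$$
\Big\|\max_i|V^{(i)}|\Big\|_\nu\le C\nu\sqrt N,\qquad 
\Big\|\Big(\sum_i\sigma_i^2\Big)^{1/2}\Big\|_\nu\le C\nu^2\sqrt N .
$$

*Proof:* There are at most $N$ final parity questions. Each other question receives the forcing answer with conditional probability $1/2$. If more than $i$ of these are asked, fewer than $N$ of the first $i$ were forcing. For $i\ge4N$, Hoeffding's inequality bounds the probability of this by $e^{-i/8}$. Taking $i=\lceil8Ny\rceil$ gives

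$$
\mathbf P\{R>10Ny\}\le e^{-y}\qquad(y\ge1).
$$

Assertion 1, with $\theta=\pm\lambda/(3d)$, gives $\mathbf P\{|V|\ge\lambda,\ R\le d\}\le2e^{-\lambda^2/(6d)}$. Therefore

$$
\mathbf P\{|V|\ge8y\sqrt N\}\le3e^{-y}\qquad(y\ge1),
$$

and so $\|V\|_\nu\le C\nu\sqrt N$. For $\nu\ge2$, Doob's inequality bounds the norm of the maximum by $2\|V\|_\nu$. Burkholder's inequality [15] bounds the norm of the square function by $(\nu-1)\|V\|_\nu$. □

### C. Records of the Computation

Fix the seed, so that the scheme is deterministic. Level $0$ consists of the interval $\{1,\dots,m\}$. To pass from one level to the next, split each interval into two *children* of nearly equal length. A singleton is its own only child. The last level, $\ell^*=\lceil\log_2m\rceil$, consists of singletons. We add a level $-1$, consisting of a second copy of $\{1,\dots,m\}$, whose only child is the interval at level $0$. Intervals at different levels are regarded as distinct.

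For $\ell\ge0$, each pass is a succession of *visits* to the intervals of level $\ell$. The *record* $\Pi_\ell$ is the following string of binary symbols. For each visit in turn, write the messages sent during it. Then, for $j=1,\dots,n$, write the answers in the scan of bit $j$ over that visit.

The record $\Pi_{-1}$ lists all the messages, followed by one scan of each bit over all $pm$ epochs. In every record, questions implied by earlier answers in that record are omitted. The role of the next symbol is determined by the preceding symbols.

By Section II-B, $\Pi_{\ell+1}$ determines $\Pi_\ell$, and $\Pi_{-1}$ determines $g$ and $w$.

For $\ell\ge0$, the state at the start of a visit is known from the symbols already written. Each symbol written during a visit to $T$ is therefore a function of the preceding symbols and of the block $(u_t)_{t\in T}$. By induction, the blocks are independent given any initial segment of $\Pi_\ell$, and a new symbol changes the conditional law only of the block being visited.

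Call a random vector *carried by $T$* if it is the final value of a martingale, relative to the successive symbols of $\Pi_\ell$, that starts at zero and moves only during visits to $T$. Vectors carried by different intervals of one level are orthogonal in $L^2$, because their martingales never move together. For $\ell\ge 0$, the preceding paragraph shows that

$$
s_T=\mathbf E\Big(\sum_{t\in T}u_t\ \Big|\ \Pi_\ell\Big)
$$

is carried by $T$. We define $s_T$ by the same formula at level $-1$. This kind of orthogonality also underlies the bounds for blackboard protocols in [16].

Here it is not enough to count the symbols in a record, as there are far too many. We shall subtract from $s_T$ what the scans alone reveal, and charge the remainder to the messages.

For an interval $T$ of level $\ell$ and a bit $j$, write $\alpha=(T,j)$ and $x_\alpha=(u_{tj})_{t\in T}$. Let $A_\alpha$ be the coset defined by the answers about $x_\alpha$ in $\Pi_\ell$. Let $R_\alpha$ be its codimension, and let $V_\alpha$ be the average of the coordinate sum over $A_\alpha$.

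Define a reference law $\mathbf P_\alpha$ for the pair $(\Pi_\ell,x_\alpha)$ as follows. Draw $x_\alpha$ uniformly, and generate the record symbol by symbol. Answer the questions about $x_\alpha$ truthfully. Draw every other symbol, with fresh randomness, from its actual conditional law given the preceding symbols. Use a fair coin if those symbols have actual probability zero.

Under $\mathbf P_\alpha$ we are in the setting of Section II-B. The answers about $x_\alpha$ are fair coins, and $x_\alpha$ is uniform on $A_\alpha$ given the record. Let $\Delta_\alpha$ be the relative entropy of the actual law of $(\Pi_\ell,x_\alpha)$ with respect to $\mathbf P_\alpha$.

**Assertion 3:** At every level, $\sum_\alpha\Delta_\alpha\le b\ln2$.

*Proof:* Let $h_\alpha$ be the expected sum, over the answers about $x_\alpha$, of their entropies given the preceding symbols. The chain rule gives

$$
\Delta_\alpha=\big[\mathbf ER_\alpha\ln2-h_\alpha\big]+\big[(|T|-\mathbf ER_\alpha)\ln2-\mathcal H(x_\alpha\mid\Pi_\ell)\big]. \tag{4}
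$$

The first bracket is the accumulated relative entropy of the answers with respect to fair coins. The second is the mean relative entropy of $x_\alpha$, given the record, with respect to the uniform law on $A_\alpha$. Both are nonnegative.

The record is a function of the patterns and contains $b$ message bits. Hence

$$
nm\ln2=\mathcal H(\Pi_\ell)+\mathcal H(u_1,\dots,u_m\mid\Pi_\ell)\le b\ln2+\sum_\alpha\big[h_\alpha+\mathcal H(x_\alpha\mid\Pi_\ell)\big].
$$

Now sum (4) over $\alpha$. □

We use two standard consequences of a bound on relative entropy. By Pinsker's inequality, if two laws have relative entropy $\Delta$, the means of a function bounded by $B$ differ by at most $B\sqrt{2\Delta}$. By the variational formula, every function $0\le f\le1$ of $(\Pi_\ell,x_\alpha)$ satisfies

$$
\mathbf Ef\le\Delta_\alpha+\ln\mathbf E_\alpha e^f\le\Delta_\alpha+2\,\mathbf E_\alpha f. \tag{5}
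$$

### D. Maximum Average Covariance

Take $\nu=2L$ and $H=C_0L^2\sqrt p\ge1$. Choose the absolute constant $C_0$ so that, whenever $N\le3p$, both random variables $X$ in Assertion 2 satisfy $\|X\|_\nu\le H/e$. Then $\mathbf E(X/H)^\nu\le1/(nm)$, and consequently

$$
\mathbf P\{X>H\}\le\frac1{nm},\qquad \mathbf E(X-H)_+\le\frac H{nm}. \tag{6}
$$

Let $\bar V_\alpha$ be the point of $[-H,H]$ nearest to $V_\alpha$. Let $\bar V_T\in\mathbb R^n$ have coordinates $\bar V_{(T,j)}$. The next two assertions say that these vectors are nearly consistent from one level to the next, and nearly orthogonal within a level. In both we use that a level has at most $nm$ pairs $\alpha$ and that $b\ge1$.

**Assertion 4:** For $T$ at a level $\ell<\ell^*$, put

$$
e_T=\mathbf E\Big(\sum_{T'}\bar V_{T'}-\bar V_T\ \Big|\ \Pi_\ell\Big),
$$

where $T'$ runs over the children of $T$. Then, summing over the level, $\sum_T\mathbf E|e_T|^2\le CH^2b$.

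*Proof:* Fix $\alpha=(T,j)$. The scans of bit $j$ for the children of $T$ depend only on $g$ and $x_\alpha$. Thus

$$
Y=\sum_{T'}V_{(T',j)}-V_\alpha,\qquad \bar Y=\sum_{T'}\bar V_{(T',j)}-\bar V_\alpha
$$

are functions of $(\Pi_\ell,x_\alpha)$, defined under $\mathbf P_\alpha$ as well.

For a fixed record, the possible outcomes of the finer scans partition $A_\alpha$ into cosets $\prod_{T'}A_{(T',j)}$. The average of the coordinate sum on such a coset is $\sum_{T'}V_{(T',j)}$. It follows that $\mathbf E_\alpha(Y\mid\Pi_\ell)=0$.

Under $\mathbf P_\alpha$, let the questioner carry out the finer scans after the record is complete. There are at most $3p$ scans in all. Hence (6) applies to $|V_\alpha|$ and to each $|V_{(T',j)}|$. The variable $\psi=\mathbf E_\alpha(\bar Y\mid\Pi_\ell)$ therefore satisfies

$$
|\psi|\le3H,\qquad \mathbf E_\alpha|\psi|\le\mathbf E_\alpha|\bar Y-Y|\le\frac{3H}{nm}.
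$$

Applying (5) to $|\psi|/(3H)$ gives

$$
\mathbf E\psi^2\le9H^2\Big(\Delta_\alpha+\frac2{nm}\Big).
$$

Pinsker's inequality and the second bracket in (4) give

$$
\mathbf E\big(\mathbf E(\bar Y\mid\Pi_\ell)-\psi\big)^2\le18H^2\Delta_\alpha .
$$

Combine the two bounds, sum over $\alpha$, and use Assertion 3. □

**Assertion 5:** At each level $\ell\ge0$ there are vectors $M_T$, carried by $T$, such that

$$
\sum_T\mathbf E|\bar V_T-M_T|^2\le CH^2b .
$$

*Proof:* Fix $\alpha=(T,j)$, and write $V_\alpha=\sum_i\sigma_ia_i$ as in Section II-B. Let $\delta_i$ be the actual conditional mean of $a_i$ given all preceding symbols of the record. The first bracket in (4) and Pinsker's inequality give

$$
\mathbf E\sum_i\delta_i^2\le2\Delta_\alpha .
$$

Put $\chi_i=1$ if $\max_{i'<i}|V^{(i')}|\le H$ and $\sum_{i'\le i}\sigma_{i'}^2\le H^2$. Otherwise put $\chi_i=0$. This indicator is known before $a_i$ is written. Hence

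$$
M_\alpha=\sum_i\chi_i\sigma_i(a_i-\delta_i)
$$

is carried by $T$. Let $M_T$ have coordinates $M_{(T,j)}$.

Let $\mathcal B$ be the event that $\max_i|V^{(i)}|>H$ or $\sum_i\sigma_i^2>H^2$. By (5) and (6), $\mathbf P(\mathcal B)\le\Delta_\alpha+4/(nm)$. The sum $\sum_i\chi_i\sigma_ia_i$ is at most $2H$ in absolute value, and it equals $\bar V_\alpha$ outside $\mathcal B$. By the Cauchy–Schwarz inequality,

$$
|\bar V_\alpha-M_\alpha|\le3H\,\mathbf 1_{\mathcal B}+H\Big(\sum_i\delta_i^2\Big)^{1/2}.
$$

Square, take expectations, and sum over $\alpha$. □

**Theorem 1:** Every $(k,p)$-scheme satisfies

$$
\mathbf E\big|\mathbf E(S\mid w,g,\text{seed})\big|^2\le C\big(n+kp^2mL^6\big). \tag{7}
$$

Consequently, for all $n$ and $m$,

$$
I\le K\le\min\left\{\frac1{\sqrt m},\ \frac Cm+CL^3p\sqrt{\frac k{nm}}\right\}.
$$

*Proof:* Keep the seed fixed. Let $\beta^2=CH^2b$ be a common bound in Assertions 4 and 5. Put

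$$
Z_T=s_T-\bar V_T,\qquad \zeta_\ell^2=\sum_{T\text{ at level }\ell}\mathbf E|Z_T|^2 .
$$

At the last level, $x_\alpha$ is a single input and $\bar V_\alpha$ is its average over $A_\alpha$. Pinsker's inequality gives $\zeta_{\ell^*}^2\le2\sum_\alpha\Delta_\alpha\le2b$.

For $T$ at any other level $\ell$, the fact that $\Pi_{\ell+1}$ determines $\Pi_\ell$ gives

$$
Z_T=\mathbf E\Big(\sum_{T'}(s_{T'}-M_{T'})\ \Big|\ \Pi_\ell\Big)+\mathbf E\Big(\sum_{T'}(M_{T'}-\bar V_{T'})\ \Big|\ \Pi_\ell\Big)+e_T .
$$

Measure each term in the norm $(\sum_T\mathbf E|\cdot|^2)^{1/2}$, which conditional expectation does not increase. The vectors $s_{T'}-M_{T'}$ are carried by different intervals and so are orthogonal. The first term therefore has norm at most

$$
\Big(\sum_{T'\text{ at level }\ell+1}\mathbf E|s_{T'}-M_{T'}|^2\Big)^{1/2}\le\zeta_{\ell+1}+\beta .
$$

The second has norm at most $\sqrt2\beta$, since an interval has at most two children. The third has norm at most $\beta$. Thus $\zeta_\ell\le\zeta_{\ell+1}+4\beta$. There are $O(L)$ levels, so

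$$
\zeta_{-1}\le CLH\sqrt b .
$$

At level $-1$ each bit is scanned only once. Assertion 2 gives $\mathbf E_\alpha V_\alpha^2\le C$, and (5), applied to $\bar V_\alpha^2/H^2$, gives $\mathbf E\bar V_\alpha^2\le H^2\Delta_\alpha+C$. Hence

$$
\mathbf E\big|\mathbf E(S\mid\Pi_{-1})\big|^2\le2\zeta_{-1}^2+2\sum_\alpha\mathbf E\bar V_\alpha^2\le C\big(n+L^2H^2b\big).
$$

Since $\Pi_{-1}$ determines $(w,g)$, averaging over the seed proves (7).

Finally, $\mathbf E\langle w,S\rangle$ is at most $\sqrt n$ times the square root of the left side of (7). It is also at most $\sqrt n\,(\mathbf E|S|^2)^{1/2}=n\sqrt m$. Divide by $nm$. □

*Remarks:* The proof is unchanged if $G_r$ and $f_{rj}$ may depend on all earlier messages. The supervisor and every bit may thus be given a free copy of the whole history of the feedback.

If $k=0$, every $\Delta_\alpha$ vanishes, and the coordinates of $\mathbf E(S\mid\Pi_{-1})$ are the $V_\alpha$ themselves. Then $K=\Theta(1/m)$ for any number of passes.

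### E. Maximin Covariance

To attain the bound we let different groups hold inputs from different patterns at the same moment. One message can then add contributions from many groups, and a code separates them afterward. The code must offer many disjoint ways to recover each symbol. Lines in a Reed–Muller code provide these, as in the batch codes of [17]. Repeated access to data is also traded against communication in gradient coding [18].

Throughout this subsection $n$ is sufficiently large, and

$$
Q=\exp\sqrt{\ln n\,\ln\ln n}=n^{o(1)} .
$$

**Assertion 6:** If $p\le m\le n$, $kp^2\le n$, and $1\le D\le kp^2/Q^7$, then some $(k,p)$-scheme votes in $D$ groups.

*Proof:* If $p\le Q^3$, then $D\le k/Q$ and counters suffice. Suppose $p>Q^3$.

By Chebyshev's estimates there are $h=\lceil3\ln n/\ln Q\rceil\le\ln n$ distinct primes in $[Q,2Q]$. Their product is at least $n^3$, and every total lies in $[-n^2,n^2]$. It is therefore enough to find the totals modulo each of these primes. We treat the primes one after another.

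*The code.* Fix one such prime $q$, and let $s$ be the largest integer with $q^s\le p/(8h)$. Then

$$
2\le s\le\frac{\ln n}{\ln Q},\qquad q^s\ge\frac p{16hQ},\qquad (2s)^s\le Q .
$$

Choose $B\subset\mathbb F_q$ with $|B|=\lfloor(q-2)/s\rfloor+1\ge q/(2s)$. For $x\in B^s$, a product of univariate Lagrange polynomials gives a polynomial $\phi_x$ on $\mathbb F_q^s$, of total degree at most $q-2$, that equals $1$ at $x$ and $0$ elsewhere on $B^s$. Since $\sum_{\lambda\in\mathbb F_q}\lambda^i=0$ for $0\le i\le q-2$, every polynomial $\phi$ of total degree at most $q-2$ satisfies

$$
\phi(x)=-\sum_{\lambda\ne0}\phi(x+\lambda v)\qquad(x,v\in\mathbb F_q^s). \tag{8}
$$

Let $v_1,\dots,v_\rho$, where $\rho=q^{s-1}\le m$, be the vectors with first coordinate $1$. For fixed $x$, the points $x+\lambda v_\tau$ with $\lambda\neq0$ and $1\le\tau\le\rho$ are all distinct.

Put $d=\lfloor k\rho/\ln n\rfloor$. Give the groups distinct labels $(x,i)\in B^s\times\{1,\dots,d\}$. There are enough labels, because

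$$
|B|^sd\ge\frac{q^s}Q\cdot\frac{kq^{s-1}}{2\ln n}\ge\frac{kp^2}{Q^5}\ge D .
$$

For each $y\in\mathbb F_q^s$ and $i\le d$, keep a register $W_{y,i}\in\mathbb F_q$, initially zero, in the spare bits. Each register has two copies, of at most $\ln n$ bits each. This uses at most $2kq^{2s-1}$ bits for the prime $q$, and fewer than $n/2$ bits for all the primes together.

*The timetable.* Cut the patterns into consecutive windows of length $\rho$, the last possibly shorter. Allot four passes to each $y\in\mathbb F_q^s$. The first processes the odd windows and the third processes the even windows. The other two allow work begun in the preceding pass to finish.

A window is processed as follows. Group $(x,i)$ is *active* if $y=x+\lambda v_\tau$ for some $\lambda\neq0$ and some position $\tau$ in the window. That position is unique. The bits of an active group copy their inputs at that position and then hold their values.

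During the $\rho$ epochs after the window, the supervisor adds to each $W_{y,i}$ the sum, modulo $q$, of all bits in the active groups with second label $i$. The $d$ new values occupy at most $k\rho$ bits, so there is time to send them. They are computed from the held bits and one copy of the registers, and written into the other copy. The two copies then exchange roles. The timetable is fixed in advance, so the supervisor needs no memory of its own.

*Decoding.* Let $Y_{x,i,\tau}$ be the sum of the inputs of group $(x,i)$ at position $\tau$, taken over all windows. Set it to zero for an unused label. When the passes for $q$ are over,

$$
W_{y,i}=\sum_{x,\tau}\ \sum_{\lambda\ne0}\mathbf 1\{y=x+\lambda v_\tau\}\,Y_{x,i,\tau}\pmod q .
$$

By (8), for every $x'\in B^s$,

$$
-\sum_y\phi_{x'}(y)W_{y,i}=\sum_{x,\tau}\phi_{x'}(x)Y_{x,i,\tau}=\sum_\tau Y_{x',i,\tau}\pmod q .
$$

The right side is the total of group $(x',i)$.

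All the primes together use at most $p/2$ passes, after which the registers determine every total. The remaining passes can carry at least $kpm/2\ge D$ bits. The supervisor uses them to send each group its sign. The spare bits are set to $1$ at the last epoch. □

**Theorem 2:** For $p\le m\le n$ and $n$ sufficiently large,

$$
I\ge\max\left\{\frac1m,\ \frac1{Q^4}\sqrt{\frac{\min\{n,kp^2\}}{nm}}\right\}.
$$

*Proof:* Harmonic updates give the first term. Put $\xi=\min\{n,kp^2\}$ and $D=\lfloor\xi/(4Q^7)\rfloor$. If $D=0$, the second term is at most the first, since $m\le n$. So assume $D\ge1$, in which case $D\ge\xi/(8Q^7)$.

If $kp^2>n$, first replace $k$ by $\min\{k,n\}$ and then $p$ by $\lfloor\sqrt{n/k}\rfloor$. In all cases we now have $\xi/4\le kp^2\le n$, so Assertion 6 provides a scheme that votes in $D$ groups.

The total $\Sigma$ of a group is a sum of $\gamma m$ fair signs. Hölder's inequality gives

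$$
\mathbf E|\Sigma|\ge\frac{(\mathbf E\Sigma^2)^{3/2}}{(\mathbf E\Sigma^4)^{1/2}}\ge\sqrt{\gamma m/3}.
$$

By symmetry, for each grouped bit $j$ and each $t$,

$$
\mathbf E(w_ju_{tj})=\frac{\mathbf E|\Sigma|}{\gamma m}\ge\sqrt{\frac{2D}{3nm}} . \tag{9}
$$

Spare bits have covariance zero. Use the seed to assign the roles of the bits at random. Each bit is then grouped with probability $D\gamma/n\ge1/4$, and the bound follows. □

Theorems 1 and 2 together give (2).

## III. Related Issues

We now regard $w$ as the weight vector of a neuron. Following Gardner [19], say that the patterns are *stored with margin* $\kappa>0$ if $\langle w,u_t\rangle\ge\kappa\sqrt n$ for every $t$. The scale $\sqrt n$ is that of the potential produced by an unrelated pattern.

**Theorem 3:** Fix $\kappa>0$. Let $k,p\ge1$ depend on $n$ in any way, and put $m^*=\min\{n,\sqrt n+kp^2\}$. As $n\to\infty$:

a) if $m\le m^*/Q^8$, some $(k,p)$-scheme stores the patterns with margin $\kappa$ with probability tending to one;

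b) if $m\ge m^*(\ln n)^7$, the probability tends to zero uniformly over all $(k,p)$-schemes.

*Proof:* For a), suppose first that $m\le\sqrt n/\ln n$. Under harmonic updates, $\langle w,u_t\rangle$ is a sum of $n$ independent signs with total mean at least $\sqrt n\ln n$. Hoeffding's inequality and a union bound over $t$ suffice.

Otherwise $m^2>n/\ln^2n$ and $\min\{n,kp^2\}\ge mQ^8/2$. Use only $\min\{p,m\}$ passes, which reduces $\min\{n,kp^2\}$ by at most a factor $\ln^2n$. The scheme in the proof of Theorem 2 then votes in $D\ge mQ/(16\ln^2n)$ groups. By (9),

$$
\mathbf E\langle w,u_t\rangle\ge c\sqrt{nD/m}\ge\sqrt n\ln n .
$$

For fixed groups, $\langle w,u_t\rangle$ is a sum of independent terms, one for each group and one for each spare bit. A group's term has the absolute value of a sum of $\gamma$ fair signs, so after centering it is sub-Gaussian with variance parameter $C\gamma$. These parameters, with those of the spare bits, add to at most $Cn$. Each pattern therefore fails with probability at most $e^{-c\ln^2n}$, and a) follows.

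For b), append a pass in which the bits do not change and the supervisor announces whether each pattern has the required margin. Success is then determined by $g$. On success, $\langle w,S\rangle\ge\kappa m\sqrt n$, and hence $|\mathbf E(S\mid w,g,\text{seed})|\ge\kappa m$. By (7),

$$
\mathbf P\{\text{success}\}\le\frac C{\kappa^2}\left(\frac n{m^2}+\frac{kp^2L^6}m\right). \tag{10}
$$

If $m\le2n$, the hypothesis forces $m^*=\sqrt n+kp^2$, and the right side tends to zero. If $m>2n$, the probability that any binary vector stores the patterns is at most $2^{n-m}$. □

*Remark:* For $k=n^{o(1)}$ and fixed $a\in(1/2,1)$, the least number of passes that stores $n^a$ patterns is therefore $n^{a/2+o(1)}$. By contrast, if each weight has a hidden counter, majority voting stores them in one pass without feedback.

Nonsymmetric Bernoulli trials were also raised in [1]. They turn storage into learning. Let $\theta$ be uniform on $[-\varepsilon,\varepsilon]^n$ and unknown to the scheme. Given $\theta$, let the $u_{tj}$ be independent signs with means $\theta_j$. Then $\langle w,\theta\rangle$ is the mean potential on a new example.

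**Theorem 4:** For $0<\varepsilon\le1/2$, every $(k,p)$-scheme satisfies

$$
\mathbf E\langle w,\theta\rangle\le C\varepsilon^2\big(n+L^3p\sqrt{knm}\big).
$$

*Proof:* Let $F$ denote the right side of (7), and put $\mu_j(\theta)=\mathbf E(w_j\mid\theta)$, a polynomial in $\theta$. Fix $\theta$. Take independent signs $x_{tj}$ with means $\eta_j$. Replace each by $\operatorname{sgn}\theta_j$ with probability $|\theta_j|$, independently, and feed the result to the scheme. Its inputs then have means $\theta_j+(1-|\theta_j|)\eta_j$.

With the replacements included in the seed, this is a $(k,p)$-scheme acting on the $x_{tj}$. Differentiation at $\eta=0$ gives

$$
(1-|\theta_j|)\,\partial_j\mu_j(\theta)=\mathbf E\Big(w_j\sum_tx_{tj}\Big),
$$

where the $x_{tj}$ are now symmetric. Theorem 1 and the Cauchy–Schwarz inequality yield $\sum_j|\partial_j\mu_j(\theta)|\le2\sqrt{nF}$. Integrating by parts in each $\theta_j$, as in the van Trees inequality, we obtain

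$$
\mathbf E\langle w,\theta\rangle=\sum_j\mathbf E\left[\frac{\varepsilon^2-\theta_j^2}2\,\partial_j\mu_j(\theta)\right]\le\varepsilon^2\sqrt{nF}.\qquad\square
$$

Take $\varepsilon=n^{-1/2}$. Majority voting off line reaches a mean potential of order $\sqrt n$ with $n$ examples. By Theorem 4, a $(k,p)$-scheme that does so must have $kp^2mL^6\ge cn^2$. A rule of perceptron type that is fed fresh examples thus needs $n^{2-o(1)}$ of them. For $p=1$ and $C\ln n\le k\le n$ the bound is tight up to logarithms. Counters can treat half of the coordinates, about $k/\ln n$ at a time, with $n$ examples for each batch.

Several questions remain open. The bound (10) gives the exponent in (3) for every margin $\kappa=n^{-o(1)}$, but it does not cover the condition $\langle w,u_t\rangle>0$ used in [1]. For that condition only the attainability of (3) has been proved here. The upper bound also uses the fact that all passes follow one order, since this limits each interval to $p$ visits. It does not cover reshuffling between passes. Finally, the scan is special to two states. It would be of interest to know whether polynomially many passes remain necessary when each weight has any fixed number of hidden states.
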